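\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\def\thesectiondis{\thesection.}
\def\thesubsectiondis{\thesubsection}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\mathsf a}
\newcommand{\lb}{\mathsf b}
\newcommand{\lc}{\mathsf c}

\begin{document}

\begin{center}
{\bf Analyticity and Its Breakdown for the R\'enyi Divergence\\ in Hidden Markov Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\vspace{0.2cm}
We study how the R\'enyi divergence rate $D_\alpha$ between two hidden Markov models with finitely many hidden states depends on the order $\alpha$. On $(0,1)$, with no positivity or irreducibility assumption, $(\alpha-1)D_\alpha$ is either identically $-\infty$ or the maximum of finitely many real analytic functions. Above order one this structure can disappear completely. For every $\alpha_0>1$ we construct a stationary mixing binary hidden Markov model with rational parameters such that the divergence rate from a fair coin to this model is infinitely differentiable on $(\alpha_0,\infty)$ and analytic at no point of that half-line. Hence the rate does not come from an isolated eigenvalue of finite multiplicity of any analytic family of operators there. A second model of the same kind has infinitely many first order phase transitions, which accumulate at $\alpha=2$. Both examples follow from a theorem that realizes a class of Bernstein-type series within R\'enyi divergence rates.

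\section{Introduction}

A hidden Markov model (HMM) is a sequence of observations driven by a finite Markov chain that is not itself observed. Let $P$ and $Q$ be two such models, with densities $p_n$ and $q_n$ for the first $n$ observations. Their R\'enyi divergence rate is
\begin{equation}\label{rate}
D_\alpha(P\|Q)=\frac{\Lambda(\alpha)}{\alpha-1},\qquad
\Lambda(\alpha)=\lim_{n\to\infty}\frac1n\log Z_n(\alpha),\qquad
Z_n(\alpha)=\int p_n^\alpha q_n^{1-\alpha}.
\end{equation}
Orders below one are tied to the Chernoff and Hoeffding error exponents, and orders above one to the upper tail of the log-likelihood ratio. In both uses one needs to know how regular $\Lambda$ is. We call $\alpha$ a \emph{phase transition} if $\Lambda$ is not real analytic at $\alpha$, and a \emph{first order} phase transition if $\Lambda$ is not differentiable there.

For two finite Markov chains, $e^{\Lambda(\alpha)}$ is the Perron root of a finite matrix, cf.\ Rached, Alajaji and Campbell (2001), so $\Lambda$ is piecewise analytic. Fuh, Fuh, Liu and Wang (2021) carry this picture over to HMMs. They write the likelihood as the norm of a product of random matrices. Under ergodicity and moment conditions on an induced Markov chain, they identify $e^{\Lambda(\alpha)}$ with the largest eigenvalue of a Markovian operator, analytic in $\alpha$. This suggests the question answered here: is such a description available for every finite HMM, at least away from a few exceptional orders?

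When the matrices are strictly positive, analyticity results go back to Ruelle (1979); see also Han and Marcus (2006) for the entropy rate. Less is known when there are zeros. Breitner and Skorski (2017) treat R\'enyi entropies of integer order. Feng and Lau (2002) prove that the pressure of an irreducible family of nonnegative matrices is differentiable at positive exponents. For pairs of measures on a finite alphabet that satisfy a joint decoupling condition, Benoist et al.\ (2018, 2021) and Cuneo et al.\ (2019) show that $\Lambda$ exists, and the first two of these papers give its differentiability on $(0,1)$.

Isolated phase transitions of matrix product measures are known, cf.\ Feng and Olivier (2003), Testud (2006), and the Keep--Switch example in Benoist et al.\ (2021). Infinitely many transitions, and much wilder behavior, occur for general continuous potentials, cf.\ Kucherenko, Quas and Wolf (2021) and Kucherenko and Quas (2022). Those constructions have infinitely many free parameters, whereas a finite HMM has finitely many.

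This paper has three results. The first concerns $0<\alpha<1$, where the answer is yes. For any two models with finitely many hidden states and any observation space, $\Lambda$ is identically $-\infty$ or a maximum of finitely many analytic functions. On a finite alphabet there are only finitely many phase transitions in $(0,1)$ (Theorem~\ref{below}). The device is a Markovian operator induced on the occurrences of a suitably chosen word.

The second result is that the answer is no above order one. For each $\alpha_0>1$ there is a mixing binary HMM $Q$ with rational parameters such that, with $P$ a fair coin, $\Lambda$ is $C^\infty$ on $(\alpha_0,\infty)$ and \emph{every} $\alpha>\alpha_0$ is a phase transition (Theorem~\ref{wild}). The cause is a small divisor phenomenon produced by $\log2$, $\log3$ and $\log5$. The third result is a model of the same kind with infinitely many first order transitions in a bounded interval (Theorem~\ref{kinks}).

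Section~\ref{sec2} sets up the models and shows how to turn a nonnegative matrix product into a binary HMM. Section~\ref{sec3} proves the theorem for orders below one and a realization theorem for orders above one. Section~\ref{sec4} gives the two examples. Section~\ref{sec5} draws consequences for eigenvalue characterizations and large deviations, and Section~\ref{sec6} concludes.

\section{Hidden Markov Models}\label{sec2}

\subsection{Matrix representation}

Let $({\cal Y},{\cal L})$ be a $\sigma$-finite measure space. We call points of ${\cal Y}$ letters and points of ${\cal Y}^n$ words. Integrals over words are taken with respect to ${\cal L}^n$.

\begin{definition}
An HMM with $d$ states consists of a probability row vector $\nu$ and a measurable family of nonnegative $d\times d$ matrices $A_y$, $y\in{\cal Y}$, such that $\int A_y\,{\cal L}(dy)$ is stochastic. The density of a word $w=y_1\cdots y_n$ is
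\[
p_n(w)=\nu A_w{\bf 1},\qquad A_w=A_{y_1}\cdots A_{y_n}.
\]
\end{definition}

The classical model is $A_y(i,j)=p_{ij}f(y|j)$. When ${\cal Y}$ is finite, with counting measure, the definition also covers emissions that depend on the previous observation, since that observation can be adjoined to the state. Conversely, every HMM on a finite alphabet is a function of a finite Markov chain, whose states are the labelled transitions.

\begin{definition}
A \emph{regular binary model} is an HMM on ${\cal Y}=\{0,1\}$ such that $A_0$ and $A_1$ have rational entries, $A_0+A_1$ is irreducible and aperiodic, $\nu$ is its stationary distribution, and every word has positive probability.
\end{definition}

Throughout, $P$ is given by $(\nu,A)$ with $d$ states and $Q$ by $(\nu',B)$ with $d'$ states. By Jensen's inequality, $Z_n(\alpha)$ is monotone in $n$ for each $\alpha>0$.

We discard the letters whose pair of zero patterns of $(A_y,B_y)$ occurs only on a null set. The \emph{pair graph} has vertices $x=(i,k)$, $i\le d$, $k\le d'$, and an edge from $(i,k)$ to $(j,l)$ if $A_y(i,j)B_y(k,l)>0$ for some $y$. A \emph{component} is a strongly connected component of this graph that contains a cycle. It is \emph{accessible} if it can be reached from some $(i,k)$ with $\nu_i\nu'_k>0$.

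\subsection{Rational series and binary models}

Let ${\cal A}$ be a finite alphabet. By a \emph{rational series} we mean a function $R(w)=\lambda M_{w_1}\cdots M_{w_n}\gamma$ on the words over ${\cal A}$, where the row $\lambda$, the column $\gamma$ and the matrices $M_v$ have nonnegative rational entries. We use the following standard facts, cf.\ Berstel and Reutenauer (2011).
\begin{itemize}
\item Indicators of regular languages are rational series. So are the products $\prod_i r(w_i)$ with positive rational $r$, and the functions $\binom{k(w)}{j}$, where $k(w)$ counts the letters of $w$ that lie in a given set.
\item Rational series are closed under sums, pointwise products and Cauchy products, and under the Kleene star when the constant term is zero.
\item For each $R$ there is $c$ such that $|\log_2R(w)|\le c(|w|+1)$ whenever $R(w)>0$.
\end{itemize}
The next proposition turns negative moments of a rational series into a R\'enyi divergence rate.

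\begin{proposition}\label{embed}
Let $f>0$ be a rational series on an alphabet of $2^{\ell-1}$ letters, $\ell\ge2$, and put $W_n(t)=\sum_{|w|=n}f(w)^{-t}$. Suppose that there are $t_0>0$, $C\geq1$, an integer $\kappa\ge1$ and a function $\Psi\ge0$ such that, for all $t\ge t_0$,
\begin{equation}\label{hyp}
\sum_{n\ge0}W_n(t)e^{-n\Psi(t)}\le C,\qquad
\lim_{m\to\infty}\frac{\log W_{\kappa m}(t)}{\kappa m}=\Psi(t).
\end{equation}
Then there are an integer $\rho$ and a regular binary model $Q$ such that, with $P$ the fair coin,
\begin{equation}\label{emb}
\Lambda(1+t)=-(1+t)\log2+\frac{t\log\rho+\Psi(t)}{\ell},\qquad t\ge t_0 .
\end{equation}
\end{proposition}

\begin{proof}
After adding a state, we may assume that $\lambda$ is the unit vector at a state $o$. For a large integer $\rho$, the vector
\[
h=\sum_w\rho^{-|w|}M_w\gamma=\Big(I-\rho^{-1}\sum_vM_v\Big)^{-1}\gamma
\]
is rational, and $h_o\to f(\emptyset)$ as $\rho\to\infty$. Fix $\rho$ so that $h_o\rho^{-1/\ell}\le C^{-1/t_0}$. Delete the states with $h_i=0$ and those that cannot be reached from $o$.

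Encode the letters by the binary words of length $\ell$ that begin with $0$. From state $i$, the chain moves to $j$ while emitting the code of $v$ with probability $M_v(i,j)h_j/(\rho h_i)$; it does so along a path of $\ell-1$ new states. With the remaining probability $\gamma_i/h_i$ it emits $1$ and returns to $o$. This chain is irreducible, and it is aperiodic because $f(\emptyset)>0$. Let $Q$ be the stationary law of the output, and $Q_o$ its law from $o$. Under $Q_o$, the output is a concatenation of independent cycles ${\rm code}(w)1$, and the cycle of $w$ has probability $f(w)\rho^{-|w|}/h_o$.

For every binary word $y$, the word $y1^\ell$ is a concatenation of cycles. Hence $Q(y)\ge\nu'_oQ_o(y1^\ell)>0$, and $Q$ is a regular binary model. Define $\zeta>0$ by $\zeta^\ell=\rho^{-t}e^{-\Psi(t)}$. Then
\[
\sum_w\zeta^{\ell|w|+1}\Big(\frac{f(w)\rho^{-|w|}}{h_o}\Big)^{-t}
=\zeta h_o^t\sum_nW_n(t)e^{-n\Psi(t)}\le C(h_o\rho^{-1/\ell})^t\le1 .
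\]
The renewal sequence of a subprobability distribution is at most one. Therefore
\[
\sum_{|y|=n}Q(y)^{-t}\le(\nu'_o)^{-t}\zeta^{-n-\ell},
\]
which is the upper bound in \eqref{emb}.

After emitting $1^\ell$ the chain is at $o$, wherever it started. Thus
\[
Q(1^\ell{\rm code}(w)1)\le f(w)\rho^{-|w|}/h_o,
\qquad\text{so}\qquad
\sum_{|y|=\ell n+\ell+1}Q(y)^{-t}\ge h_o^t\rho^{tn}W_n(t).
\]
The lower bound follows from \eqref{hyp} and the monotonicity of $Z_n$.
\end{proof}

\section{R\'enyi Divergence}\label{sec3}

Section~\ref{sec31} treats orders below one for arbitrary pairs of models. Section~\ref{sec32} describes a class of functions that occur above order one.

\subsection{Orders below one}\label{sec31}

\begin{theorem}\label{below}
Let $P$ and $Q$ be HMMs with finitely many states.

(i) To each component $K$ of the pair graph there corresponds a real analytic function $\Lambda_K$ on $(0,1)$ such that the limit in \eqref{rate} exists and
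\begin{equation}\label{max}
\Lambda(\alpha)=\max_{K\ {\rm accessible}}\Lambda_K(\alpha),\qquad0<\alpha<1,
\end{equation}
where $\max\emptyset=-\infty$. In particular, $\Lambda$ is analytic on $(0,1)$ if exactly one component is accessible.

(ii) If ${\cal Y}$ is finite, each $\Lambda_K$ extends analytically to a neighborhood of $[0,1]$. Hence $\Lambda$, if finite, has only finitely many phase transitions in $(0,1)$.

(iii) If ${\cal Y}$ is finite, $d'=1$ and all $B_y>0$, then (i) holds with $(0,\infty)$ in place of $(0,1)$.
\end{theorem}

Let ${\cal I}$ be $(0,1)$, $[0,1]$ or $(0,\infty)$ in the three cases. For $\alpha\in{\cal I}$, $x=(i,k)$ and $x'=(j,l)$, put
\[
\varphi_w(x,x')=A_w(i,j)^\alpha B_w(k,l)^{1-\alpha}
\]
if both entries are positive, and $\varphi_w(x,x')=0$ otherwise. With $c=d^{\max(\alpha-1,0)}$ we have
\begin{equation}\label{sub}
\max_{x'}\varphi_u(x,x')\varphi_v(x',x'')\le\varphi_{uv}(x,x'')
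\le c\sum_{x'}\varphi_u(x,x')\varphi_v(x',x'').
\end{equation}
Let $\Phi_n=\int_{{\cal Y}^n}\varphi_w$ and $\|\Phi_n\|_K=c\sum_{x,x'\in K}\Phi_n(x,x')$. These quantities are finite and continuous in $\alpha\in{\cal I}$; in case (i) this follows from $a^\alpha b^{1-\alpha}\le a+b$. By \eqref{sub}, and because a path between two states of $K$ stays in $K$, the sequence $\|\Phi_n\|_K$ is submultiplicative. We define
\[
\Lambda_K(\alpha)=\lim_n\frac1n\log\|\Phi_n\|_K=\inf_n\frac1n\log\|\Phi_n\|_K .
\]

\begin{lemma}\label{comp}
For $x\in K$ and $\alpha\in{\cal I}$, we have $\Lambda_K=\sup_nn^{-1}\log\Phi_n(x,x)$. Formula \eqref{max} holds on $(0,1)$, and on $(0,\infty)$ in case (iii).
\end{lemma}

\begin{proof}
By \eqref{sub}, $\Phi_n(x,x)$ is supermultiplicative. For $x',x''\in K$ there are $n'$ and $c'>0$ such that $\Phi_{n+n'}(x,x)\ge c'\Phi_n(x',x'')$ for all $n$. This gives the first claim.

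Up to factors bounded in $n$, $Z_n$ is the sum of $\Phi_n(x,x')$ over all $x'$ and all $x=(i,k)$ with $\nu_i\nu_k'>0$. We have $\Phi_{sm}\le c^s\Phi_m^s$, and $\Phi_m$ is block triangular with its nonzero diagonal blocks on the components. Hence
\[
\limsup_n\frac1n\log Z_n\le\max_{K\ {\rm accessible}}\frac1m\log\|\Phi_m\|_K
\]
for every $m$. If $x$ lies in an accessible component, then $Z_{n'+sm}\ge c'\Phi_m(x,x)^s$ for suitable $n'$ and $c'>0$. Since $Z_n$ is monotone, these two bounds give \eqref{max}.
\end{proof}

It remains to prove that a fixed $\Lambda_K$ is analytic. By Lemma~\ref{comp}, grouping letters into blocks of a fixed length multiplies $\Lambda_K$ by that length. We may therefore assume that $K$ is aperiodic. It then remains a single component under any further grouping.

Let $S_w$ be the Boolean $K\times K$ matrix that records where $\varphi_w>0$. The matrices $S_w$, for nonempty $w$, form a finite semigroup ${\cal T}$. It has a nonzero idempotent because $K$ contains a cycle. Among the nonzero idempotents choose $e$ minimal for the order in which $e'\le e$ means $ee'=e'e=e'$. Call $x\in K$ \emph{recurrent} if $e(x,x)=1$.

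\begin{lemma}\label{perm}
The relation $e(x,x')=1$ is an equivalence relation on the recurrent states. Every nonzero $g\in e{\cal T}e$ induces a permutation of the classes, in the sense that for recurrent $x,x'$ we have $g(x,x')=1$ exactly when the class of $x'$ is the image of the class of $x$.
\end{lemma}

\begin{proof}
Since $e=e^n$ for all $n$, the pigeonhole principle gives the following fact: if $e(x,x')=1$, then $e(x,x'')=e(x'',x')=1$ for some recurrent $x''$. Also, every element of the finite monoid $e{\cal T}e$ has an idempotent power, which by minimality is $e$ or $0$.

Let $g\in e{\cal T}e$ be nonzero. By the fact above, $g(x,x')=1$ for some recurrent $x,x'$. Since $K$ is strongly connected, there is $g'\in e{\cal T}e$ with $g'(x',x)=1$. The product $gg'$ has a nonzero diagonal entry, so one of its powers is $e$. Hence $g$ is invertible in $e{\cal T}e$.

Now let $e(x,x')=1$ with $x,x'$ recurrent, and again take $g'\in e{\cal T}e$ with $g'(x',x)=1$. Then $g'(x,x)=1$, because $g'=eg'$. So every power of $g'$ has entry $1$ at $(x',x)$, and therefore $e(x',x)=1$. This proves symmetry; reflexivity and transitivity are clear.

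Finally, $g(x,x')$ depends only on the classes of the recurrent states $x,x'$. By the fact above, passing from $g$ to the resulting Boolean matrix on classes respects products, and it sends $e$ to the identity. Invertible Boolean matrices are permutation matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{below}]
\emph{Step 1: markers.} Choose a word $u$ with $S_u=e$. After replacing $u$ by a power, the zero patterns of $A_u$ and $B_u$ are idempotent as well. Each class is then a product $I\times J$, where $A_u$ is positive on $I\times I$ and $B_u$ is positive on $J\times J$.

Let $H$ be the set of concatenations $y$ of $|K|$ words, each with the length and the two zero patterns of $u$, such that all positive entries of $A_y$ and $B_y$ lie in $[1/M,M]$. For large $M$, the set $H$ has finite positive measure. Group the letters so that the words $y'y''$ with $y',y''\in H$ become single letters, and call these letters \emph{markers}.

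A path in $K$ that reads a marker is in a recurrent state at the midpoint. Indeed, among the $|K|+1$ states at the cut points of either half, one is repeated and hence recurrent. The two recurrent states found in this way are equivalent by Lemma~\ref{perm}. The midpoint lies between them on the path, so it belongs to their class.

An \emph{excursion} is a word $\omega=y''vy'$, where $y',y''\in H$ and $v$ is a possibly empty word without markers. Its length is $|\omega|=|v|+1$. We keep only those with $S_\omega\ne0$. By Lemma~\ref{perm}, such an excursion sends each class $I\times J$ to a class $I'\times J'$. Let $E_\omega$ be the $I\times I'$ block of $A_\omega$, and $E'_\omega$ the $J\times J'$ block of $B_\omega$. Both blocks are positive. The rows of $A_{y''}$ indexed by $I$ have a common support, and so do the columns of $A_{y'}$ indexed by $I'$. Hence the entries of $E_\omega$ are within a factor $M^4$ of each other, and the same holds for $E'_\omega$.

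Let $x=(i,k)$ and $x'=(j,l)$ be recurrent, with $\varphi_{\omega_1\cdots\omega_N}(x,x')>0$. We claim that
\begin{equation}\label{exact}
\varphi_{\omega_1\cdots\omega_N}(x,x')
=(E_{\omega_1}\cdots E_{\omega_N})(i,j)^\alpha\,(E'_{\omega_1}\cdots E'_{\omega_N})(k,l)^{1-\alpha},
\end{equation}
where the blocks are taken along the orbit of the class of $x$. To see this, pair any $A$-path from $i$ to $j$ with any $B$-path from $k$ to $l$ that reads the same word. The paired path stays in $K$. It is recurrent at every midpoint, so it follows that orbit. Thus no path is lost by restricting to the blocks.

\emph{Step 2: words without markers grow more slowly.} Define $\Phi_n^0$ and $\Lambda_K^0$ like $\Phi_n$ and $\Lambda_K$, using only words without markers. We claim that $\Lambda_K^0<\Lambda_K$ on ${\cal I}$.

Suppose that equality holds at some $\alpha$. Then $\|\Phi^0_n\|_K\ge e^{n\Lambda_K}$ for all $n$, by submultiplicativity. So for some $x,x'\in K$, the series $\Gamma^0(z)=\sum_n\Phi_n^0(x,x')z^n$ tends to infinity as $z\uparrow e^{-\Lambda_K}$. Choose a set $V$ of words of a fixed length $n_1$, with markers at a fixed nonempty set of positions, such that $c_1=\int_V\varphi_v(x',x)>0$. In a word $w_1v_1\cdots w_Nv_N$ with $v_s\in V$ and no markers in the $w_s$, the positions of the markers determine the factorization. By \eqref{sub},
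\[
\sum_n\Phi_n(x,x)z^n\ge\sum_{N\ge1}\big(c_1z^{n_1}\Gamma^0(z)\big)^N .
\]
The right side is infinite for some $z<e^{-\Lambda_K}$, where the left side is finite. This proves the claim.

\emph{Step 3: the Markovian operator.} Fix $\alpha_1\in{\cal I}$, put $z_1=e^{-\Lambda_K(\alpha_1)}$, and choose $z_2$ with $z_1<z_2<e^{-\Lambda_K^0(\alpha_1)}$. For some $n$ we have $z_2^n\|\Phi_n^0\|_K<1$ at $\alpha_1$. By continuity and submultiplicativity,
\begin{equation}\label{gap}
\sum_nz_2^n\|\Phi_n^0\|_K\quad\text{is bounded for $\alpha\in{\cal I}$ near $\alpha_1$.}
\end{equation}

Let ${\cal S}$ be the disjoint union, over the classes $I\times J$, of the sets of pairs $(\xi,\eta)$ of probability vectors on $I$ and $J$ whose entries have ratios at most $M^4$. Give each piece the sum of the two Hilbert projective metrics. On Lipschitz functions on ${\cal S}$ define
\[
{\bf P}_{\alpha,z}h(\xi,\eta)=\int z^{|\omega|}\|\xi E_\omega\|^\alpha\|\eta E'_\omega\|^{1-\alpha}\,
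h\Big(\frac{\xi E_\omega}{\|\xi E_\omega\|},\frac{\eta E'_\omega}{\|\eta E'_\omega\|}\Big)\,d\omega ,
\]
where $\|\cdot\|$ is the $L_1$-norm and the integral runs over excursions of all lengths.

The projective maps contract by a uniform factor $\tau<1$, cf.\ Birkhoff (1957). The functions $\log\|\xi E_\omega\|$ and $\log\|\eta E'_\omega\|$ are $1$-Lipschitz. By \eqref{sub}, the operator norm of the integrand is at most a constant times $|z|^{|\omega|}\sum_{x,x'\in K}\varphi_v(x,x')$, evaluated at ${\rm Re}\,\alpha$. So \eqref{gap} shows that ${\bf P}_{\alpha,z}$ is holomorphic in a complex neighborhood of $(\alpha_1,z_1)$. This remains true at the endpoints in case (ii). There the positive entries of $A_\omega$ and $B_\omega$ lie in $[e^{-C|\omega|},1]$, so moving $\alpha$ by $\delta$ changes the bound by at most a factor $e^{2C|\delta||\omega|}$.

Take $\alpha\in{\cal I}$ near $\alpha_1$ and $0<z<z_2$. Let ${\cal C}_a$ be the cone of functions $h\ge0$ with $h(s)\le e^{a\,{\rm dist}(s,s')}h(s')$ on each piece. The operator maps ${\cal C}_a$ into ${\cal C}_{a'}$, where $a'=\tau a+|\alpha|+|1-\alpha|$, and $a'<a$ for large $a$. The graph that excursions define on the classes is strongly connected, because $K$ is. It has a loop at every class, obtained by taking $v$ empty. Hence some power of the operator maps ${\cal C}_a\setminus\{0\}$ into functions in ${\cal C}_{a'}$ with bounded ratio $\sup h/\inf h$. This is a set of finite projective diameter in ${\cal C}_a$.

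By the cone contraction theorem, cf.\ Birkhoff (1957) and Liverani (1995), the spectral radius $r(\alpha,z)$ is a simple isolated eigenvalue with a strictly positive eigenfunction. In particular, ${\bf P}^N_{\alpha,z}1$ is comparable to $r(\alpha,z)^N$, uniformly in $N$. Moreover, $r$ is analytic near $(\alpha_1,z_1)$, cf.\ Kato (1976, Chapter VII).

\emph{Step 4: the characteristic equation.} In the series $\Gamma(z)=\sum_nz^n\|\Phi_n\|_K$, cut each word at the midpoints of its markers. By \eqref{sub}, \eqref{exact} and \eqref{gap}, the words with exactly $N+1$ markers contribute at most a constant times $\sup{\bf P}^N_{\alpha,z}1$. Those that begin and end with a marker already contribute at least a constant times this quantity. The words without markers contribute a finite amount. Thus, for $\alpha\in{\cal I}$ near $\alpha_1$ and $0<z<z_2$,
\begin{equation}\label{char}
\Gamma(z)<\infty\quad\Longleftrightarrow\quad r(\alpha,z)<1 .
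\end{equation}
The radius of convergence of $\Gamma$ is $e^{-\Lambda_K(\alpha)}$, so $r(\alpha_1,z_1)=1$. Since $|\omega|\ge1$, we have $r(\alpha,sz)\ge s\,r(\alpha,z)$ for $s\ge1$, and hence $\partial_zr>0$. The implicit function theorem gives an analytic solution $z(\alpha)$ of $r(\alpha,z)=1$ near $\alpha_1$. By \eqref{char}, $\Lambda_K(\alpha)=-\log z(\alpha)$ for $\alpha\in{\cal I}$ near $\alpha_1$.

This proves analyticity in all three cases. The last assertion of (ii) holds because two functions analytic near $[0,1]$ either coincide or agree at only finitely many points of $[0,1]$.
\end{proof}

\begin{remark}
Take $Q$ uniform in (iii). It follows that the R\'enyi entropy rate of an HMM with a finite alphabet and an irreducible hidden chain is analytic in $\alpha\in(0,\infty)$, the singularity at $\alpha=1$ being removable. For these models this strengthens the differentiability proved by Feng and Lau (2002).
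\end{remark}

\subsection{Orders above one}\label{sec32}

For $\alpha>1$ the likelihood under $Q$ carries a negative exponent, and the first inequality in \eqref{sub} fails. A sum over hidden paths then acts as a penalty. We use such penalties to impose global constraints on the words that dominate $Z_n$. Write $|u|_{\la}$ for the number of letters $\la$ in a word $u$.

\begin{definition}\label{adm}
A function $F$ on $(0,1)$ is \emph{admissible} if there is a rational series $R$, on a finite alphabet containing $\la$ and $\lb$, such that
\[
F(p)=\sum_{u:R(u)>0}\frac{p^{|u|_\la}(1-p)^{|u|_\lb}}{R(u)},\qquad
\sup_{0<p<1}\ \sum_{u:R(u)>0}(|u|+1)\frac{p^{|u|_\la}(1-p)^{|u|_\lb}}{R(u)}<\infty .
\]
\end{definition}

Positive rational multiples of admissible functions are admissible. So are finite sums, as one sees by prefixing a different new letter to the words of each summand. Put
\[
\beta(\alpha)=1+2^{2-\alpha},\qquad p(\alpha)=\frac{2^{2-\alpha}}{\beta(\alpha)}=\frac1{1+2^{\alpha-2}} .
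\]

\begin{theorem}\label{real}
Let $F_1,\dots,F_r$ be admissible, let $\alpha_0>1$, and let $P$ be the fair coin. There are a regular binary model $Q$ and constants $c_0,c_1\in{\bf R}$ and $c_2,c_3>0$ such that, for all $\alpha\ge\alpha_0$,
\begin{equation}\label{formula}
\Lambda(\alpha)=c_0+c_1\alpha+c_2\log\beta(\alpha)+c_3\log\Big(1+\max_jF_j(p(\alpha))\Big).
\end{equation}
\end{theorem}

\begin{proof}
Write $t=\alpha-1$, $t_0=\alpha_0-1$, $p=p(\alpha)$ and $\beta=\beta(\alpha)\in(1,3)$. We construct a series $f$ that satisfies \eqref{hyp}.

\emph{Step 1: blocks.} Let $R_j$ represent $F_j$. Take a new letter $*$ and extend $R_j$ by
\[
R_j(*v)=\tfrac14(k+1)(k+2)(k+3),\qquad v\in\{\la,\lb\}^k,\ k\ge0 .
\]
We call the words $*v$ \emph{spare blocks}. Since $\sum_k4/((k+1)(k+2)(k+3))=1$, the extended series represents the admissible function $G_j=1+F_j$. Thus
\[
\mu_j(u)=\frac{p^{|u|_\la}(1-p)^{|u|_\lb}}{G_j(p)R_j(u)}
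\]
is a probability distribution on the support of $R_j$.

Choose an integer $L\ge2$ such that the suprema in Definition~\ref{adm}, for the extended series, are at most $L/2$. Then $1\le G_j\le L/2$, and the mean of $|u|+1$ under $\mu_j$ is at most $L/2$. Choose $c$ such that $|\log_2R_j(u)|\le c(|u|+1)$ on the supports. Finally, choose integers $\kappa\ge6L(2+c)$ and $J\ge1/t_0$.

\emph{Step 2: the series.} Add new letters $\#_1,\dots,\#_r,\mathsf e,\mathsf e',\mathsf d$. Pad the alphabet ${\cal A}$ with unused letters until its size is a power of two. A word has \emph{type $j$} if it has the form
\[
w=u_1\#_j\,u_2\#_j\cdots u_N\#_j\;v\;\mathsf d^{\,s},\qquad N\ge1,\quad R_j(u_i)>0,\quad v\in\{\mathsf e,\mathsf e'\}^E,\quad E,s\ge0 .
\]
For such a word put $n=|w|$, $a=|w|_\la$, $b=|w|_\lb$, $R(w)=\prod_iR_j(u_i)$, and
\[
X_1=2^{\kappa N-n},\qquad X_2=2^{\kappa(a+b)-Ln},\qquad X_3=2^{-n}\big(2^{E-a}R(w)\big)^2 .
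\]
Define
\[
f(w)=2^{a}\big[(n+1)^4(1+X_1)(1+X_2)(1+X_3)\big]^J .
\]
For a word with no type put $f(w)=(2|{\cal A}|)^{J|w|}$. By the closure properties in Section~\ref{sec2}, $f$ is a positive rational series. It does not depend on $t$. Set
\[
\Psi_j(t)=\frac{\log2}2+\frac{\log G_j(p)+L\log\beta}{\kappa}>0,\qquad\Psi=\max_j\Psi_j .
\]
The numbers $s_1=\kappa^{-1}\log_2G_j(p)$ and $s_2=\kappa^{-1}\log_2\beta$ lie in $[0,1]$. Since $2^{(1-t)a}\beta^{-a-b}=p^a(1-p)^b$, every word of type $j$ satisfies the identity
\begin{equation}\label{id}
2^{-ta}X_1^{-s_1}X_2^{-s_2}X_3^{-1/2}=e^{n\Psi_j(t)}\,2^{-E}\prod_{i=1}^N\mu_j(u_i).
\end{equation}

\emph{Step 3: upper bound.} We have $(1+X)^{-Jt}\le X^{-s}$ whenever $0\le s\le1\le Jt$. So $f(w)^{-t}$ is at most $(n+1)^{-4}$ times the right side of \eqref{id}. For fixed $n$, $j$, $N$ and $E$, the numbers $2^{-E}\prod_i\mu_j(u_i)$ sum to at most one. Hence
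\[
W_n(t)\le r(n+1)^{-2}e^{n\Psi(t)}+2^{-n},\qquad t\ge t_0 .
\]
This gives the first condition in \eqref{hyp}, with $C=2r+2$.

\emph{Step 4: lower bound.} Fix $j$ and $t$, and let $n=\kappa m$. Draw $u_1,\dots,u_m$ independently from $\mu_j$. By Markov's inequality, with probability at least $1/2$ we have $\sum_{i<m}(|u_i|+1)\le Lm$. On this event, the number of letters $\la,\lb$ in the first $m-1$ blocks is $Lm-k$ for some $0\le k\le Lm$. The last block is a spare block with exactly $k$ such letters with probability at least $4/(G_j(p)(Lm+3)^3)$.

When both events occur, we have $a+b=Lm$, and the blocks with their separators have total length at most $3Lm$. Hence $|a-\log_2R(w)|\le3Lm(1+c)$. Put
\[
E=\lfloor n/2+a-\log_2R(w)\rfloor .
\]
The choice of $\kappa$ gives $0\le E\le n-3Lm$. So we may append any $v\in\{\mathsf e,\mathsf e'\}^E$ and then fill up to length $n$ with letters $\mathsf d$.

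The resulting words have $X_1=X_2=1$ and $1/4<X_3\le1$. For them, $f(w)^{-t}$ is at least $\frac12[8(n+1)^4]^{-Jt}$ times the left side of \eqref{id}. Summing over $v$ and over the blocks gives
\[
W_n(t)\ge c'\,n^{-4Jt-3}e^{n\Psi_j(t)},\qquad n=\kappa m,
\]
with $c'>0$ independent of $m$. Together with Step~3, this gives the second condition in \eqref{hyp}. Proposition~\ref{embed} now yields \eqref{formula}, with $c_3=1/(\kappa\ell)$ and $c_2=Lc_3$.
\end{proof}

\begin{remark}
The letters $\mathsf e,\mathsf e'$ convert $1/R$ into a number of words, so the exponent of $R$ in \eqref{formula} does not vary with $\alpha$. The constraints $X_1=X_2=1$ require more letters than $m$ typical blocks contain, and one long block takes up the excess. This is the condensation mechanism of the balls-in-boxes model, cf.\ Bialas, Burda and Johnston (1997). Its effect is that, for all $\alpha\ge\alpha_0$, the generating function of the blocks is evaluated on the boundary of its domain of convergence. On that boundary it need not be analytic.
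\end{remark}

\section{Examples}\label{sec4}

We apply Theorem~\ref{real} twice. In both examples $P$ is the fair coin. The pair graph is then the transition graph of $Q$, so $\Lambda$ is analytic on $(0,1)$ by Theorem~\ref{below}.

\subsection{A smooth rate that is nowhere analytic on a half-line}

\begin{theorem}\label{wild}
For every $\alpha_0>1$ there is a regular binary model $Q$ such that, with $P$ the fair coin, $\alpha\mapsto D_\alpha(P\|Q)$ is $C^\infty$ on $(\alpha_0,\infty)$ and real analytic at no point of $(\alpha_0,\infty)$.
\end{theorem}

\begin{proof}
The map $\alpha\mapsto p(\alpha)$ is an analytic diffeomorphism of ${\bf R}$ onto $(0,1)$. By Theorem~\ref{real} with $r=1$, it suffices to find an admissible $F$ that is $C^\infty$ and nowhere analytic on $(0,1)$. In this proof, $\|s\|$ is the distance from $s$ to the nearest integer.

\emph{Step 1: the function.} Let $\theta_1=\log_23$ and $\theta_2=\log_25$. For $v\in\{\la,\lb\}^k$ put $S(v)=|v|_\la\theta_1+|v|_\lb\theta_2$. Take two more letters $\lc$ and $\bar\lc$, and for $j<0$ let $\lc^j$ mean $\bar\lc^{\,|j|}$. Define
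\[
R(v\lc^j)=k(k-1)(k-2)\big(2^{S(v)-j}+2^{j-S(v)}\big),\qquad j\in{\bf Z},
\]
and $R=0$ on all other words. Since $2^{S(v)}=3^{|v|_\la}5^{|v|_\lb}$, this is a rational series. Uniformly in $v$,
\[
\sum_j\frac{k+|j|+1}{2^{S(v)-j}+2^{j-S(v)}}=O(k),
\]
so $R$ represents an admissible function $F$. Poisson summation gives
\[
\sum_{j\in{\bf Z}}\frac1{2^{s-j}+2^{j-s}}=\sum_{m\in{\bf Z}}a_me^{2\pi ims},\qquad
a_m=\frac{\pi}{2\log2\,\cosh(\pi^2m/\log2)} .
\]
Here $0<a_m\le Ce^{-14|m|}$. Put $\xi_m=e^{2\pi im\theta_1}$, $\eta_m=e^{2\pi im\theta_2}$ and $z_m(p)=p\xi_m+(1-p)\eta_m$. Summing over $v$ by the binomial theorem, we obtain
\begin{equation}\label{F}
F(p)=\sum_{m\in{\bf Z}}a_m\sum_{k\ge3}\frac{z_m(p)^k}{k(k-1)(k-2)} .
\end{equation}

\emph{Step 2: smoothness.} The term $m=0$ in \eqref{F} is constant. For $m\ne0$,
\[
1-|z_m(p)|^2=p(1-p)|\xi_m-\eta_m|^2\ge16p(1-p)\|m\log_2(5/3)\|^2 .
\]
The theory of linear forms in logarithms gives $\|m\log_2(5/3)\|\ge c|m|^{-C}$ for some constants $c,C>0$, cf.\ Baker (1975, Theorem~3.1). Hence $|1-z_m(p)|^{-1}$ grows at most polynomially in $|m|$, locally uniformly in $p\in(0,1)$. The third derivative of the inner sum in \eqref{F} with respect to $z_m$ is $1/(1-z_m)$. So \eqref{F} may be differentiated term by term any number of times, and $F$ is $C^\infty$. In particular,
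\begin{equation}\label{borel}
F'''(p)=\sum_{m\ne0}\frac{b_m}{p_m-p},\qquad
b_m=a_m(\xi_m-\eta_m)^2\ne0,\qquad p_m=\frac{1-\eta_m}{\xi_m-\eta_m}.
\end{equation}
On a compact subinterval of $(0,1)$, the $m$th term is $O(e^{-13|m|})$.

\emph{Step 3: the poles.} We have $p_m\xi_m+(1-p_m)\eta_m=1$. So $p_m\xi_m$ is at the same distances from $0$ and from $1$ as $p_m$ is, and it must equal $p_m$ or $\bar p_m$. As $p_m\ne0$ and $\xi_m\ne1$, it follows that
\begin{equation}\label{xi}
\xi_m=\bar p_m/p_m .
\end{equation}
Therefore the $p_m$ are distinct and nonreal.

The numbers $1,\theta_1,\theta_2$ are linearly independent over the rationals, so the pairs $(\xi_m,\eta_m)$ are dense in the torus. At $(\xi,\eta)=(e^{is(1-x)},e^{-isx})$, the ratio $(1-\eta)/(\xi-\eta)$ tends to $x$ as $s\to0$. Hence every $x\in(0,1)$ is a limit of poles $p_m$.

\emph{Step 4: the poles do not cancel.} Suppose that $F$ is analytic at $x\in(0,1)$. Choose $r\le x/200$ so small that $[x-2r,x+2r]\subset(0,1)$, and that $F'''$ extends from this interval to a function $g$ holomorphic near the disc $|p-x|\le2r$. Fix $m_0\ne0$ with $|p_{m_0}-x|<r/2$.

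Let $q$ be a large denominator of a continued fraction convergent of $\theta_1$. Put
\[
{\cal M}=\{m\ne0:|m-m_0|<q\},\qquad h(p)=g(p)-\sum_{m\in{\cal M}}\frac{b_m}{p_m-p}.
\]
By \eqref{borel}, $|h|\le e^{-q}$ on $[x-2r,x+2r]$ when $q$ is large. Since $|{\cal M}|<2q$, there is a radius $r_q\in[r,2r]$ such that the circle $|p-x|=r_q$ stays at distance at least $r/(8q)$ from all $p_m$ with $m\in{\cal M}$. On this circle $|h|\le Cq$, with $C$ independent of $q$.

Let ${\cal B}$ be the Blaschke product of the disc $|p-x|<r_q$ whose zeros are those $p_m$, $m\in{\cal M}$, that lie in the disc. Then $h{\cal B}$ is holomorphic in the disc. It is bounded by $Cq$ on the circle and by $e^{-q}$ on the real diameter. In a half-disc, seen from a point within half the radius of the center, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$. The two-constants theorem therefore gives
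\begin{equation}\label{up}
|(h{\cal B})(p_{m_0})|\le Cq\,e^{-q/3}.
\end{equation}

For a lower bound, note that $|p|\ge x/2$ in the disc. By \eqref{xi}, every pole $p_m$ in the disc satisfies
\[
4\|(m-m_0)\theta_1\|\le|\xi_m-\xi_{m_0}|\le\frac4x|p_m-p_{m_0}| .
\]
At $p_{m_0}$, the Blaschke factor of $p_m$ has modulus at least $|p_m-p_{m_0}|/(4r)$. This is at least $\|(m-m_0)\theta_1\|/\delta$, where $\delta=4r/x\le1/50$. The factor of $p_{m_0}$ itself cancels the pole of $h$ there, and its derivative at $p_{m_0}$ has modulus at least $1/r_q\ge1$. Hence
\[
|(h{\cal B})(p_{m_0})|\ge|b_{m_0}|\prod_{0<|j|<q}\min\Big(1,\frac{\|j\theta_1\|}\delta\Big).
\]
Because $q$ is the denominator of a convergent, the points $j\theta_1$, $0\le j<q$, are $1/(2q)$-separated modulo one. On either side of $0$, the $k$th nearest of them is thus at distance at least $k/(2q)$. Since $\prod_{1\le k\le X}(k/X)\ge e^{-X}$, the two sides and the two signs of $j$ give
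\[
|(h{\cal B})(p_{m_0})|\ge|b_{m_0}|e^{-8q\delta}\ge|b_{m_0}|e^{-q/6}.
\]
This contradicts \eqref{up} as $q\to\infty$.
\end{proof}

\begin{remark}
Series of the form \eqref{borel} are known as Borel or Wolff--Denjoy series. Accumulation of their poles does not by itself prevent analytic continuation. Step~4 adapts the classical principle that exponentially small residues rule out cancellation, due to Beurling and Gonchar; see Ross and Shapiro (2002).
\end{remark}

\subsection{Infinitely many first order phase transitions}

\begin{theorem}\label{kinks}
There are a regular binary model $Q$, a constant $c>0$ and positive numbers $\delta_n\sim c\,2^{-n/2}$ such that, with $P$ the fair coin, $D_\alpha(P\|Q)$ is not differentiable at any of the orders $\alpha=2\pm\delta_n$.
\end{theorem}

\begin{proof}
\emph{Step 1: two admissible functions.} For $N\ge1$, let $T_N$ take values in $\{0,1,\dots\}$, with
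\[
\Pr(T_N\ge k)=\frac{N(N+1)(N+2)}{(N+k)(N+k+1)(N+k+2)} .
\]
Then $ET_N=N/2$ and $ET_N^2=O(N^2)$. Moreover, $T_N/N$ converges in law to a variable $T$ with $\Pr(T>s)=(1+s)^{-3}$ and $ET=1/2$. With $z=4p(1-p)$, define
\[
F_1(p)=\sum_{j\ge0\ {\rm even}}3^{-j}Ez^{T_{2^j}},\qquad
F_2(p)=\sum_{j\ge0\ {\rm odd}}3^{-j}Ez^{T_{2^j}}+\frac9{20}+\frac3{10}z .
\]
For $N=2^j$, the weight of $p^k(1-p)^k$ in the $j$th term is
\[
3^{-j}\,4^k\,\frac{3(N^3+3N^2+2N)}{(N+k)(N+k+1)(N+k+2)(N+k+3)} .
\]
As a function of the word $(\la\lb)^k\lc^j$, this is a sum of three reciprocals of rational series. The moment condition holds because $z\le1$ and $\sum_j3^{-j}(2^j+j+1)<\infty$. So $F_1$ and $F_2$ are admissible. They are analytic for $p\ne1/2$, where $z<1$.

Since $\sum_j(-3)^{-j}=3/4$ and $\sum_j(-3)^{-j}2^{j-1}=3/10$, we have $F_1-F_2=\Delta(z)$, where
\[
\Delta(z)=\sum_{j\ge0}(-3)^{-j}g_{2^j}(z),\qquad g_N(z)=E\big[z^{T_N}-1+T_N(1-z)\big].
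\]

\emph{Step 2: a scaling limit.} For $|z|\le1$, the identity $z^k-1+k(1-z)=(1-z)\sum_{l<k}(1-z^l)$ gives
\[
|g_N(z)|\le C\min\big(N|1-z|,\,N^2|1-z|^2\big).
\]
Let $g(y)=E[e^{-yT}-1+yT]$. The series $\sum_{j\in{\bf Z}}3^{-j}\min(2^j,4^j)$ converges. So dominated convergence and Vitali's theorem give
\begin{equation}\label{scale}
(-3)^n\Delta\big(e^{-2^{-n}y}\big)\longrightarrow\Omega(y):=\sum_{j\in{\bf Z}}(-3)^{-j}g(2^jy),
\end{equation}
locally uniformly in ${\rm Re}\,y>0$.

\emph{Step 3: $\Omega$ has a simple positive zero.} We use the Mellin transform method for harmonic sums, cf.\ Flajolet, Gourdon and Dumas (1995). The real function $\psi(s)=3^{-s}\Omega(2^s)$ satisfies $\psi(s+1)=-\psi(s)$. Hence $\psi(s)=\sum_{m\ {\rm odd}}\gamma_me^{i\pi ms}$. Put $\sigma_m=\log_23+i\pi m/\log2$, so that $1<{\rm Re}\,\sigma_m<2$. Unfolding the sum over $j$ gives
\[
\gamma_m=\frac1{\log2}\int_0^\infty y^{-\sigma_m-1}g(y)\,dy
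=\frac{\Gamma(-\sigma_m)\,ET^{\sigma_m}}{\log2}
=-\frac{\pi\,\Gamma(3-\sigma_m)}{2\log2\,\sin\pi\sigma_m},
\]
where we used $ET^\sigma=\Gamma(1+\sigma)\Gamma(3-\sigma)/2$. In particular $\gamma_1\ne0$.

The modulus $|\Gamma(3-\sigma_m)|$ decreases with $|m|$. With $b=\pi^2/\log2>14$, we therefore have $|\gamma_m/\gamma_1|\le\cosh b/\sinh(mb)$ for $m\ge3$. Thus $\sum_{m\ge3}m|\gamma_m|<|\gamma_1|/10$, and
\[
\psi(s)=2|\gamma_1|\big(\cos(\pi s+\arg\gamma_1)+\varepsilon(s)\big),\qquad|\varepsilon|<\tfrac1{10},\quad|\varepsilon'|<\tfrac\pi{10}.
\]
Such a function has a simple zero. So $\Omega$ has a simple zero $y_0>0$.

\emph{Step 4: conclusion.} By \eqref{scale} and Hurwitz's theorem, for all large $n$ the function $y\mapsto\Delta(e^{-2^{-n}y})$ has exactly one zero $y_n$ in a small disc around $y_0$. This zero is simple, it is real by symmetry, and $y_n\to y_0$. Along $p=p(\alpha)$ we have
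\[
-\log z=2\log\cosh\frac{(\alpha-2)\log2}2 .
\]
The right side has nonzero derivative for $\alpha\ne2$. It equals $2^{-n}y_n$ at two orders $2\pm\delta_n$, with $\delta_n\sim(2\sqrt{y_0}/\log2)\,2^{-n/2}$. At these orders, $F_1(p(\alpha))$ and $F_2(p(\alpha))$ have the same value and different derivatives, so their maximum is not differentiable. Apply Theorem~\ref{real} with $r=2$ and $\alpha_0=3/2$, and discard finitely many $n$.
\end{proof}

\section{Eigenvalues and Large Deviations}\label{sec5}

In this section $P$ is the fair coin and $Q$ is the model of Theorem~\ref{wild}. The first corollary shows that no choice of Markovian operator or of function space gives this pair the usual spectral description.

\begin{corollary}
Let $\alpha_1>\alpha_0$, and let ${\bf P}_\alpha$ be a family of bounded operators on a complex Banach space, holomorphic in $\alpha$ near $\alpha_1$. Suppose that $e^{\Lambda(\alpha)}$ lies in the spectrum of ${\bf P}_\alpha$ for all real $\alpha$ near $\alpha_1$. Then $e^{\Lambda(\alpha_1)}$ is not an isolated eigenvalue of finite algebraic multiplicity of ${\bf P}_{\alpha_1}$.
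\end{corollary}

\begin{proof}
Otherwise, for $\alpha$ near $\alpha_1$, the spectrum near $e^{\Lambda(\alpha_1)}$ would be the zero set of a monic polynomial with holomorphic coefficients, cf.\ Kato (1976, Section VII.1.3). A continuous root of such a polynomial is analytic outside a discrete set. This contradicts Theorem~\ref{wild}.
\end{proof}

Thus the regularity conditions in Fuh et al.\ (2021) cannot be replaced by finiteness of the model and mixing of its hidden chain. The irregularity also appears in the tail of the log-likelihood ratio.

\begin{corollary}
For $x$ in the open interval $\Lambda'((\alpha_0,\infty))$, the limit
\[
I(x)=-\lim_{n\to\infty}\frac1n\log P\Big\{\log\frac{p_n(Y_1,\dots,Y_n)}{q_n(Y_1,\dots,Y_n)}\ge nx\Big\}
\]
exists, and $I$ is analytic at no point of that interval.
\end{corollary}

\begin{proof}
On $(\alpha_0,\infty)$, the function $\Lambda$ is smooth, convex, and affine on no interval. So it is strictly convex. Under $P$, the moment generating function of the log-likelihood ratio is $Z_n(1+t)$. By the theorem of Plachky and Steinebach (1975), the limit exists and equals $tx-\Lambda(1+t)$ at $x=\Lambda'(1+t)$. Hence $1+I'$ is the inverse function of $\Lambda'$. If $I$ were analytic on an interval, then $I''\ne0$ at some point of it, and $\Lambda'$ would be analytic near the corresponding order.
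\end{proof}

\section{Conclusion}\label{sec6}

For HMMs with finitely many states, the regularity of the R\'enyi divergence rate differs on the two sides of order one. Below one, a finite rate is piecewise analytic, and each piece is determined by a simple eigenvalue of an induced Markovian operator. Above one, even a fair coin and a mixing binary model with rational parameters can produce infinitely many first order transitions, or a half-line of orders at none of which the rate is analytic.

Several questions remain. First, the model in Theorem~\ref{wild} depends on $\alpha_0$, and we make no claim about the orders between $1$ and $\alpha_0$. Second, our models have many states and use exact relations among their parameters. We do not know how few states suffice, or whether the same behavior occurs on a set of positive measure among the models with a given zero pattern. Last, we do not know whether first order transitions can be dense in an interval.

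\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Baker, A. (1975). \emph{Transcendental Number Theory}. Cambridge University Press.
\item Benoist, T., N. Cuneo, V. Jak\v si\'c, and C.-A. Pillet (2021). On entropy production of repeated quantum measurements II. Examples. \emph{J. Stat. Phys.} 182. arXiv:2012.03885.
\item Benoist, T., V. Jak\v si\'c, Y. Pautrat, and C.-A. Pillet (2018). On entropy production of repeated quantum measurements I. General theory. \emph{Comm. Math. Phys.} 357.
\item Berstel, J. and C. Reutenauer (2011). \emph{Noncommutative Rational Series with Applications}. Cambridge University Press.
\item Bialas, P., Z. Burda, and D. Johnston (1997). Condensation in the backgammon model. \emph{Nuclear Phys. B} 493.
\item Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85.
\item Breitner, J. and M. Skorski (2017). Analytic formulas for R\'enyi entropy of hidden Markov models. arXiv:1709.09699.
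\item Cuneo, N., V. Jak\v si\'c, C.-A. Pillet, and A. Shirikyan (2019). Large deviations and fluctuation theorem for selectively decoupled measures on shift spaces. \emph{Rev. Math. Phys.} 31. arXiv:1712.09038.
\item Feng, D.-J. and K.-S. Lau (2002). The pressure function for products of non-negative matrices. \emph{Math. Res. Lett.} 9.
\item Feng, D.-J. and E. Olivier (2003). Multifractal analysis of weak Gibbs measures and phase transition: application to some Bernoulli convolutions. \emph{Ergodic Theory Dynam. Systems} 23.
\item Flajolet, P., X. Gourdon, and P. Dumas (1995). Mellin transforms and asymptotics: harmonic sums. \emph{Theoret. Comput. Sci.} 144.
\item Fuh, C.-D., S.-C. Fuh, Y.-C. Liu, and C.-J. Wang (2021). R\'enyi divergence in general hidden Markov models. arXiv:2106.01645. See also: R\'enyi divergence in hidden Markov models, \emph{Machine Learning} (2025).
\item Han, G. and B. Marcus (2006). Analyticity of entropy rate of hidden Markov chains. \emph{IEEE Trans. Inform. Theory} 52.
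\item Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.
\item Kucherenko, T. and A. Quas (2022). Flexibility of the pressure function. \emph{Comm. Math. Phys.} 395.
\item Kucherenko, T., A. Quas, and C. Wolf (2021). Multiple phase transitions on compact symbolic systems. \emph{Adv. Math.} 385.
\item Liverani, C. (1995). Decay of correlations. \emph{Ann. of Math.} 142.
\item Plachky, D. and J. Steinebach (1975). A theorem about probabilities of large deviations with an application to queuing theory. \emph{Period. Math. Hungar.} 6.
\item Rached, Z., F. Alajaji, and L. L. Campbell (2001). R\'enyi's divergence and entropy rates for finite alphabet Markov sources. \emph{IEEE Trans. Inform. Theory} 47.
\item Ross, W. T. and H. S. Shapiro (2002). \emph{Generalized Analytic Continuation}. American Mathematical Society.
\item Ruelle, D. (1979). Analyticity properties of the characteristic exponents of random matrix products. \emph{Adv. Math.} 32.
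\item Testud, B. (2006). Phase transitions for the multifractal analysis of self-similar measures. \emph{Nonlinearity} 19.
\end{list}

\end{document}
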